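\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Fully lifted interpolation of bilinearly indexed random processes\\ -- a proof by one recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic's \emph{fully lifted} interpolation connects a bilinearly indexed Gaussian process on finite index sets to its decoupled counterpart through $r$ nested averages. We give a short, self-contained proof of the formula for its derivative, for every $r$, every inverse temperature $\beta>0$, and all nonzero real exponents. To each level of the nesting we attach a second order differential operator, chosen so that averaging over a level carries one operator into the next. The chain rule then gives a one-line recursion, and each step of the recursion produces exactly one term of the formula. We also correct the sign of one term in the original statement. That term is absent in the normalized case $\p_0=1$.

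\vspace*{0.2in}\noindent{\bf Index Terms: Gaussian processes; interpolation; lifting; Cole--Hopf transform}.

\section{Introduction}
\label{sec:intro}

Two Gaussian processes are often compared by joining them with a path and differentiating a functional along it. The principles of Slepian \cite{Slep62} and Gordon \cite{Gordon85} can both be obtained in this way (see also \cite{Kahane86}). Guerra \cite{Guerra03} applied the method to nested averages of Parisi's type \cite{Parisi80} and obtained the replica symmetry breaking bound for the Sherrington--Kirkpatrick model. For the bilinear processes behind Hopfield models and perceptrons, Stojnic developed first a partially lifted interpolation \cite{Sto16} and then a \emph{fully lifted} one \cite{Sto23}, which is taken further in \cite{Sto23stat,Sto25}. The main result of \cite{Sto23}, its Theorem 1, is an exact formula for the derivative along the fully lifted path. The functional in it contains two nested sums and $r$ nested Gaussian averages, and its exponents need be neither positive nor ordered.

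Several routes to formulas of this kind are known. In \cite{Guerra03,Sto23} one integrates by parts under a product of tilting weights, differentiates those weights, and reorganizes the resulting double sum over levels. Ruelle cascades shorten the differentiation \cite{ASS03,PanTal07}. However, they require ordered exponents in $(0,1)$, and recovering the individual terms takes further results on Poisson processes \cite{PanTal07}. Two recent results are the closest to this paper. Kusuoka and Nakajima \cite[Lemma A.1]{KusNak26} give a general finite-step differentiation formula using cumulative covariances. It is stated for a single sum and ordered exponents in $[0,1]$, and its proof evaluates the contribution of each level's covariance separately. Bosch \cite[Proposition 4.1]{Bosch26} treats two nested sums, without nested Gaussian averages, by differentiating the Gibbs weights. He also points out that the two sums can be viewed as levels of a cascade.

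The proof below differentiates no tilting or Gibbs weight, has no double sum over levels, and uses no cascades. Its two ingredients are classical. One is the Gaussian interpolation formula. The other is the chain rule for an exponential, that is, the Cole--Hopf transform by which Parisi's equation is solved (see \cite[Section 3]{Guerra03}). The shape of the resulting terms, a jump of the exponent times a squared gradient, is also familiar from the derivatives of the Parisi functional \cite[Lemma 1]{Pan05}. Our contribution is the choice of the quantity carried through the nesting. In place of the time derivative we carry the time derivative \emph{plus a second order correction}, which accounts for all the Gaussian variables not yet averaged. This quantity obeys the same closed recursion at sums and at Gaussian averages. At the last level the correction is zero, and the formula can be read off.

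Section \ref{sec:one} sets up the interpolation and treats a single level. Section \ref{sec:all} iterates this step and ends with the main result, Theorem \ref{thm:main}. It covers all parameters for which the functional of \cite{Sto23} is defined. Its statement differs from the printed one in the sign of the term $\phi_{02}^{(r)}$ and in making explicit the normalization of the measure in that term. Section \ref{sec:examples} explains both points and gives a few examples.

\section{The bilinear comparison form -- a single level of lifting}
\label{sec:one}

Fix $r\geq 1$, sets $\mathcal{X}=\{\x^{(1)},\dots,\x^{(l)}\}\subset\mR^n$ and $\mathcal{Y}=\{\y^{(1)},\dots,\y^{(l)}\}\subset\mR^m$, and real parameters
\begin{equation}\label{eq:param}
\begin{gathered}
\beta>0,\qquad s\neq 0,\qquad \m_0=1,\qquad \m_1,\dots,\m_r\neq 0,\qquad \m_{r+1}=0,\\
\p_0\geq\p_1\geq\dots\geq\p_{r+1}=0,\qquad \q_0\geq\q_1\geq\dots\geq\q_{r+1}=0.
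\end{gathered}
\end{equation}
For $1\leq k\leq r+1$ let $\cU_k=[u^{(4,k)},\bu^{(2,k)},\h^{(k)}]\in\mR\times\mR^m\times\mR^n$, and let $G\in\mR^{m\times n}$. All entries are independent centered Gaussians. Their variances are $1$ for $G$, $\p_{k-1}\q_{k-1}-\p_k\q_k$ for $u^{(4,k)}$, $\p_{k-1}-\p_k$ for $\bu^{(2,k)}$, and $\q_{k-1}-\q_k$ for $\h^{(k)}$. A subscript on $\mE$ lists the variables being averaged.

Let $I=\{1,\dots,l\}^2$. For $i=(i_1,i_2)$ and $j=(j_1,j_2)$ in $I$ we abbreviate $\x=\x^{(i_1)}$, $\y=\y^{(i_2)}$, $\x'=\x^{(j_1)}$, $\y'=\y^{(j_2)}$. All norms are Euclidean. Define independent Gaussian vectors $X_k,Y_k\in\mR^I$, $1\leq k\leq r+1$, by
\[
X_k^{(i)}=\|\x\|\|\y\|u^{(4,k)}+\mathbf{1}_{\{k=r+1\}}\,\y^TG\x,\qquad
Y_k^{(i)}=\|\x\|\,\y^T\bu^{(2,k)}+\|\y\|\,\x^T\h^{(k)},
\]
and put $W_k=\sqrt{t}X_k+\sqrt{1-t}\,Y_k$ for $t\in[0,1]$. The interpolating process of \cite{Sto23} is $D_0=\sum_{k=1}^{r+1}W_k$. With
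\[
A^{(i)}=e^{\beta D_0^{(i)}},\quad C^{(i_1)}=\sum_{i_2=1}^lA^{(i_1,i_2)},\quad \zeta_0=Z=\sum_{i_1=1}^l(C^{(i_1)})^s,\quad
\zeta_k=\mE_{\cU_k}\zeta_{k-1}^{\m_k/\m_{k-1}}\quad(1\leq k\leq r),
\]
the function to be differentiated is
\begin{equation}\label{eq:psi}
\psi(t)=\frac{1}{\beta|s|\sqrt{n}\,\m_r}\,\mE_{G,\cU_{r+1}}\log\zeta_r.
\end{equation}
The answer involves the tilted averages $\Phi_{\cU_k}g=\mE_{\cU_k}\big(\zeta_{k-1}^{\m_k/\m_{k-1}}g\big)/\zeta_k$, $1\leq k\leq r$, and the following random probability measures (an empty product of operators is the identity):
\begin{equation}\label{eq:gamma}
\begin{aligned}
\gamma_0(i)&=\frac{(C^{(i_1)})^s}{Z}\,\frac{A^{(i)}}{C^{(i_1)}},\\
\gamma_{01}^{(r)}(i)&=\Phi_{\cU_r}\cdots\Phi_{\cU_1}\gamma_0(i),\\
\gamma_{02}^{(r)}(i,j_2)&=\Phi_{\cU_r}\cdots\Phi_{\cU_1}\Big(\gamma_0(i)\,\frac{A^{(i_1,j_2)}}{C^{(i_1)}}\Big),\\
\gamma_k^{(r)}(i,j)&=\Phi_{\cU_r}\cdots\Phi_{\cU_k}\Big(\big(\Phi_{\cU_{k-1}}\cdots\Phi_{\cU_1}\gamma_0(i)\big)\big(\Phi_{\cU_{k-1}}\cdots\Phi_{\cU_1}\gamma_0(j)\big)\Big),\quad 1\leq k\leq r+1.
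\end{aligned}
\end{equation}
We write $\langle\cdot\rangle_\gamma$ for the average under $\gamma$.

\subsection{Handling the linear part of a level}
\label{sec:linear}

For $0\leq k\leq r+1$ let
\[
\Delta_k=\sum_{v=k+1}^{r+1}\big(\Cov X_v-\Cov Y_v\big).
\]
This matrix is the $t$-derivative of the covariance of everything above level $k$. Clearly $\Delta_{r+1}=0$. For $0\leq k\leq r$, the variances above level $k$ add up to $\p_k\q_k$, $\p_k$ and $\q_k$, so
\begin{align}
\Delta_k(i,j)&=(\x^T\x')(\y^T\y')+\p_k\q_k\|\x\|\|\x'\|\|\y\|\|\y'\|-\p_k\|\x\|\|\x'\|\,\y^T\y'-\q_k\|\y\|\|\y'\|\,\x^T\x'\nonumber\\
&=\big(\p_k\|\x\|\|\x'\|-\x^T\x'\big)\big(\q_k\|\y\|\|\y'\|-\y^T\y'\big).\label{eq:Delta}
\end{align}
The sums over $i_2$ and $i_1$ will be levels $-1$ and $0$. They use up no randomness, and accordingly we set $\Delta_{-2}=\Delta_{-1}=\Delta_0$.

We work with deterministic functions $f(t,z)$ on $[0,1]\times\mR^I$, and write $\partial_a=\partial/\partial z_a$ and $\nabla=(\partial_a)_{a\in I}$. Derivatives at $t=0,1$ are one-sided. Call $f$ \emph{tame} if it is smooth and if $f$ and each of its partial derivatives are bounded in absolute value by $Ke^{K\|z\|}$, where $K$ may depend on the derivative. For $-2\leq k\leq r+1$ and $w\in\mR^I$ put
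\[
L_k=\partial_t+\frac12\sum_{a,b\in I}\Delta_k(a,b)\,\partial_a\partial_b,\qquad \Delta_k[w]=w^T\Delta_kw.
\]
The linear operations performed at the successive levels are
\[
P_{-1}=\sum_{i_2=1}^l,\qquad P_0=\sum_{i_1=1}^l,\qquad (P_kf)(t,z)=\mE f(t,z+W_k)\quad(1\leq k\leq r+1).
\]
The first two act on families of functions labeled by $(i_1,i_2)$ and by $i_1$, respectively. We claim that every $P_k$ preserves tameness and that, on tame functions,
\begin{equation}\label{eq:commute}
\nabla P_k=P_k\nabla,\qquad L_kP_k=P_kL_{k-1}\qquad(-1\leq k\leq r+1).
\end{equation}

For $k\leq 0$ this is linearity. Let $k\geq1$. The bound $\|W_k\|\leq\|X_k\|+\|Y_k\|$ is uniform in $t$, and its right side has all exponential moments. By dominated convergence, $P_kf$ is continuous, grows at most exponentially, and satisfies $\partial_aP_kf=P_k\partial_af$. Recall that $\mE X^{(a)}g(X)=\sum_b(\Cov X)(a,b)\,\mE\partial_bg(X)$ for a centered, possibly degenerate, Gaussian vector $X$ and tame $g$. Applying this to $X_k$ and to $Y_k$ gives, for $0<t<1$,
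\begin{align}
\partial_tP_kf&=P_k\partial_tf+\sum_{a}\mE\bigg[\bigg(\frac{X_k^{(a)}}{2\sqrt t}-\frac{Y_k^{(a)}}{2\sqrt{1-t}}\bigg)\partial_af(t,z+W_k)\bigg]\nonumber\\
&=P_k\Big(\partial_tf+\frac12\sum_{a,b}(\Delta_{k-1}-\Delta_k)(a,b)\,\partial_a\partial_bf\Big).\label{eq:interp}
\end{align}
The last expression is continuous on $[0,1]\times\mR^I$, so by the mean value theorem it equals $\partial_tP_kf$ at $t=0,1$ as well. Each first derivative of $P_kf$ is thus $P_k$ of a tame function, and by induction $P_kf$ is tame. Moving the $\Delta_k$ term of \eqref{eq:interp} to the left gives \eqref{eq:commute}.

\subsection{Handling the exponent}
\label{sec:exponent}

A level of lifting is $P_k$ conjugated by an exponential. The effect of the exponential is given by the chain rule:
\begin{equation}\label{eq:chain}
\nabla e^{cF}=c\,e^{cF}\,\nabla F,\qquad L_ke^{cF}=c\,e^{cF}\Big(L_kF+\frac c2\Delta_k[\nabla F]\Big).
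\end{equation}
Call $F$ \emph{regular} if it is tame and $|F|\leq K(1+\|z\|)$ for some $K$. The next proposition combines \eqref{eq:commute} and \eqref{eq:chain}.

\begin{proposition}\label{prop:step}
Let $-1\leq k\leq r+1$ and let $F$ be regular (a family of regular functions if $k\leq 0$). For real $c\neq0$ put
\[
F^+=\frac1c\log P_ke^{cF},\qquad \Phi g=\frac{P_k(e^{cF}g)}{P_ke^{cF}}.
\]
For $c=0$ and $k\geq1$ put $F^+=P_kF$ and $\Phi=P_k$. In both cases $F^+$ is regular and
\begin{equation}\label{eq:step}
\nabla F^+=\Phi\nabla F,\qquad L_kF^++\frac c2\Delta_k[\nabla F^+]=\Phi\Big(L_{k-1}F+\frac c2\Delta_{k-1}[\nabla F]\Big).
\end{equation}
\end{proposition}

\begin{proof}
If $c=0$, then $P_kF$ is tame with at most linear growth, and \eqref{eq:step} is \eqref{eq:commute}. Let $c\neq 0$. The function $e^{cF}$ is tame and lies between $e^{-K(1+\|z\|)}$ and $e^{K(1+\|z\|)}$ for some $K$. The same then holds for $P_ke^{cF}$ with a larger $K$, so its logarithm is regular. Now apply $\nabla$ and $L_k$ to the identity $e^{cF^+}=P_ke^{cF}$, use \eqref{eq:commute} and \eqref{eq:chain}, and divide by $c\,e^{cF^+}$.
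\end{proof}

\section{All $r$ levels of full lifting}
\label{sec:all}

\subsection{The recursion}
\label{sec:recursion}

Start from the coordinate functions $F_{-2}^{(i)}(t,z)=z_i$, $i\in I$, and take the exponents
\[
c_{-2}=0,\qquad c_{-1}=\beta,\qquad c_k=\beta s\,\m_k\quad(0\leq k\leq r+1).
\]
For $k=-1,\dots,r+1$, let $F_k$ and $\Phi_k$ be the $F^+$ and $\Phi$ of Proposition \ref{prop:step} with $F=F_{k-1}$ and $c=c_k$. The quantity that we carry through the levels is
\[
R_k=L_kF_k+\frac{c_k}{2}\Delta_k[\nabla F_k].
\]
In this notation \eqref{eq:step} reads
\begin{equation}\label{eq:rec}
\nabla F_k=\Phi_k\nabla F_{k-1},\qquad
\boxed{\,R_k=\Phi_k\Big(R_{k-1}+\frac{c_k-c_{k-1}}{2}\,\Delta_{k-1}[\nabla F_{k-1}]\Big).}
\end{equation}
At the bottom $R_{-2}=0$, because $c_{-2}=0$ and $F_{-2}$ is linear in $z$ and free of $t$. At the top $R_{r+1}=\partial_tF_{r+1}$, because $\Delta_{r+1}=0$. Since each $\Phi_k$ is linear, we obtain
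\begin{equation}\label{eq:sum}
\partial_tF_{r+1}=\frac12\sum_{k=-1}^{r+1}(c_k-c_{k-1})\,\Phi_{r+1}\cdots\Phi_k\,\Delta_{k-1}[\nabla F_{k-1}].
\end{equation}

\subsection{Putting the pieces together}
\label{sec:together}

Identity \eqref{eq:sum} at $z=0$ is the desired formula. We now state it in the notation of \cite{Sto23}.

\begin{theorem}[{\cite[Theorem 1]{Sto23}, with the sign of $\phi_{02}^{(r)}$ corrected}]\label{thm:main}
Let $r\geq1$, let $\mathcal X$, $\mathcal Y$, $G$ and $\cU_1,\dots,\cU_{r+1}$ be as in Section \ref{sec:one}, and assume \eqref{eq:param}. With the measures \eqref{eq:gamma}, define for $1\leq k\leq r+1$
\begin{align*}
\phi_k^{(r)}&=-s(\m_{k-1}-\m_k)\,\mE_{G,\cU_{r+1}}\Big\langle\big(\p_{k-1}\|\x\|\|\x'\|-\x^T\x'\big)\big(\q_{k-1}\|\y\|\|\y'\|-\y^T\y'\big)\Big\rangle_{\gamma_k^{(r)}},\\
\phi_{01}^{(r)}&=(1-\p_0)(1-\q_0)\,\mE_{G,\cU_{r+1}}\big\langle\|\x\|^2\|\y\|^2\big\rangle_{\gamma_{01}^{(r)}},\\
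\phi_{02}^{(r)}&=(s-1)(1-\p_0)\,\mE_{G,\cU_{r+1}}\Big\langle\|\x\|^2\big(\y^T\y'-\q_0\|\y\|\|\y'\|\big)\Big\rangle_{\gamma_{02}^{(r)}}.
\end{align*}
Then the function $\psi$ in \eqref{eq:psi} is smooth on $[0,1]$ and
\begin{equation}\label{eq:main}
\frac{d\psi(t)}{dt}=\frac{\sign(s)\beta}{2\sqrt n}\bigg(\sum_{k=1}^{r+1}\phi_k^{(r)}+\phi_{01}^{(r)}+\phi_{02}^{(r)}\bigg).
\end{equation}
If $\p_0=1$, and in particular if $\p_0=\q_0=1$, the last two terms vanish.
\end{theorem}

\begin{proof}
Only the notation has to be matched. Let $S_k=\sum_{v=k+1}^{r+1}W_v$ for $0\leq k\leq r+1$, and let $S_{-2}=S_{-1}=S_0=D_0$. By independence, $(P_kf)(t,S_k)=\mE_{\cU_k}f(t,S_{k-1})$ for $1\leq k\leq r$, and $(P_{r+1}f)(t,0)=\mE_{G,\cU_{r+1}}f(t,S_r)$. Setting $z=0$ in \eqref{eq:sum} therefore amounts to evaluating each $F_k$ and $\nabla F_k$ at $(t,S_k)$. At these points
\[
e^{\beta F_{-2}^{(i)}}=A^{(i)},\qquad e^{\beta F_{-1}^{(i_1)}}=C^{(i_1)},\qquad e^{c_kF_k}=\zeta_k\quad(0\leq k\leq r).
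\]
The last identity follows by induction, since $c_k/c_{k-1}=\m_k/\m_{k-1}$ for $1\leq k\leq r$. Hence
\begin{equation}\label{eq:psiF}
\psi(t)=\frac{\sign(s)}{\sqrt n}F_{r+1}(t,0),
\end{equation}
which is smooth.

The same identities show that $\Phi_{-1}$ averages over $i_2$ with weights $A^{(i)}/C^{(i_1)}$ and that $\Phi_0$ averages over $i_1$ with weights $(C^{(i_1)})^s/Z$. Likewise $\Phi_k=\Phi_{\cU_k}$ for $1\leq k\leq r$, and $\Phi_{r+1}=\mE_{G,\cU_{r+1}}$. If $(e_i)_{i\in I}$ is the standard basis of $\mR^I$, the first relation in \eqref{eq:rec} gives
\[
\nabla F_{-2}^{(i)}=e_i,\qquad \nabla F_{-1}^{(i_1)}=\sum_{i_2}\frac{A^{(i)}}{C^{(i_1)}}\,e_i,\qquad \nabla F_k=\Phi_{\cU_k}\cdots\Phi_{\cU_1}\gamma_0\quad(0\leq k\leq r).
\]
Using \eqref{eq:gamma} and then \eqref{eq:Delta}, we find that the summands in \eqref{eq:sum} are
\begin{alignat*}{2}
k=-1:&\qquad& \beta\,\mE_{G,\cU_{r+1}}\big\langle\Delta_0(i,i)\big\rangle_{\gamma_{01}^{(r)}}&=\beta\phi_{01}^{(r)},\\
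k=0:&\qquad& \beta(s-1)\,\mE_{G,\cU_{r+1}}\big\langle\Delta_0(i,(i_1,j_2))\big\rangle_{\gamma_{02}^{(r)}}&=\beta\phi_{02}^{(r)},\\
1\leq k\leq r+1:&\qquad& \beta s(\m_k-\m_{k-1})\,\mE_{G,\cU_{r+1}}\big\langle\Delta_{k-1}(i,j)\big\rangle_{\gamma_k^{(r)}}&=\beta\phi_k^{(r)}.
\end{alignat*}
Together with \eqref{eq:psiF}, this is \eqref{eq:main}.
\end{proof}

The conditions $\beta\neq0$, $s\neq 0$ and $\m_1,\dots,\m_r\neq0$ are those needed for \eqref{eq:psi} to make sense. The bounds $\p_0,\q_0\leq 1$ assumed in \cite{Sto23} were not used. Zero vectors in $\mathcal X$ or $\mathcal Y$ and repeated entries in $\p$ or $\q$ are allowed.

\section{A few examples}
\label{sec:examples}

\subsection{One-point sets and the term $\phi_{02}^{(r)}$}

In \cite[Theorem 1]{Sto23}, the term $\phi_{02}^{(r)}$ is printed with the factor $\q_0\|\y\|\|\y'\|-\y^T\y'$, the negative of ours. To see which sign is right, take $l=1$, unit vectors $\x,\y$, and $\p=\q=0$. All the $\cU_k$ vanish and $\log Z=\beta s\sqrt t\,\y^TG\x$, so $\psi\equiv0$. Theorem \ref{thm:main} gives
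\[
\sum_{k=1}^{r+1}\phi_k^{(r)}=-s,\qquad \phi_{01}^{(r)}=1,\qquad \phi_{02}^{(r)}=s-1,
\]
and these add up to zero, as they must. With the printed sign the total would be $2(1-s)$. The slip occurs only when the terms are collected: the four contributions to $\phi_{02}^{(r)}$ computed in \cite{Sto23} add up to our expression.

The measure $\gamma_{02}^{(r)}$ is written in \cite{Sto23} using the product $\gamma_0(i_1,i_2)\times\gamma_0(i_1,j_2)$. For it to be a probability measure, the weight $(C^{(i_1)})^s/Z$ of the shared index must be counted once. This is how the measure is used in \cite[equation (23)]{Sto23}, and how it is written in \eqref{eq:gamma}.

\subsection{Max and minmax comparisons}

Take $\p_k=\q_k=1$ for $0\leq k\leq r$. Then $\cU_1,\dots,\cU_r$ vanish, $\psi=\mE\log Z/(\beta|s|\sqrt n)$, and \eqref{eq:main} becomes
\[
\frac{d\psi(t)}{dt}=-\frac{\beta|s|}{2\sqrt n}\,\mE\Big\langle\big(\|\x\|\|\x'\|-\x^T\x'\big)\big(\|\y\|\|\y'\|-\y^T\y'\big)\Big\rangle_{\gamma_0\otimes\gamma_0}.
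\]
This is nonpositive by the Cauchy--Schwarz inequality, so $\psi(1)\leq\psi(0)$. Letting $\beta\to\infty$ with $s=1$ and with $s=-1$ recovers the bilinear Slepian and Gordon comparisons in expectation:
\[
\mE\max_{i_1,i_2}X_{r+1}^{(i)}\leq\mE\max_{i_1,i_2}Y_{r+1}^{(i)},\qquad
\mE\min_{i_1}\max_{i_2}X_{r+1}^{(i)}\geq\mE\min_{i_1}\max_{i_2}Y_{r+1}^{(i)}.
\]

\subsection{Other nestings}

The derivation of \eqref{eq:sum} used only Proposition \ref{prop:step} and the two end values of $R_k$. It is therefore unchanged if deterministic constants are added to the functions $F_{-2}^{(i)}$. It is also unchanged if some of $\m_1,\dots,\m_r$ are zero and those levels are read as plain expectations. Finally, the added constants may depend on a third index, which is summed out with a nonzero exponent between Gaussian levels $k$ and $k+1$. This is the type of nesting used in \cite{Sto25}. Such a sum commutes with $\nabla$ and $L_k$, so it is one more level and contributes one more term of the same form to \eqref{eq:sum}.

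\section{Conclusion}
\label{sec:conclusion}

The derivative formula for the fully lifted interpolation follows from the relation $L_kP_k=P_kL_{k-1}$ and the chain rule for an exponential. Its $r+3$ terms correspond to the $r+3$ jumps of the sequence $0,\beta,\beta s,\beta s\m_1,\dots,\beta s\m_r,0$, and the signs of these jumps play no role in the proof. The bilinear structure enters only through the factorization \eqref{eq:Delta}.

\begin{thebibliography}{99}

\bibitem{ASS03}
M.~Aizenman, R.~Sims, and S.~L. Starr.
An extended variational principle for the SK spin-glass model.
\emph{Phys. Rev. B}, 68:214403, 2003.

\bibitem{Bosch26}
D.~Bosch.
A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures.
arXiv:2612.20278, 2026.

\bibitem{Gordon85}
Y.~Gordon.
Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{Guerra03}
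F.~Guerra.
Broken replica symmetry bounds in the mean field spin glass model.
\emph{Comm. Math. Phys.}, 233:1--12, 2003.

\bibitem{Kahane86}
J.-P. Kahane.
Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens.
\emph{Israel J. Math.}, 55:109--110, 1986.

\bibitem{KusNak26}
S.~Kusuoka and S.~Nakajima.
A quantitative replica-symmetric bound for Sherrington--Kirkpatrick model in the entire de Almeida--Thouless region.
arXiv:2608.23413, 2026.

\bibitem{Pan05}
D.~Panchenko.
A question about the Parisi functional.
\emph{Electron. Commun. Probab.}, 10:155--166, 2005. arXiv:math/0412463.

\bibitem{PanTal07}
D.~Panchenko and M.~Talagrand.
Guerra's interpolation using Derrida--Ruelle cascades.
arXiv:0708.3641, 2007.

\bibitem{Parisi80}
G.~Parisi.
A sequence of approximated solutions to the S-K model for spin glasses.
\emph{J. Phys. A}, 13:L115, 1980.

\bibitem{Slep62}
D.~Slepian.
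The one-sided barrier problem for Gaussian noise.
\emph{Bell System Tech. J.}, 41:463--501, 1962.

\bibitem{Sto16}
M.~Stojnic.
Fully bilinear generic and lifted random processes comparisons.
arXiv:1612.08516, 2016.

\bibitem{Sto23}
M.~Stojnic.
Fully lifted interpolating comparisons of bilinearly indexed random processes.
arXiv:2311.18092, 2023.

\bibitem{Sto23stat}
M.~Stojnic.
Bilinearly indexed random processes -- stationarization of fully lifted interpolation.
arXiv:2311.18097, 2023.

\bibitem{Sto25}
M.~Stojnic.
Fully lifted blirp interpolation -- a large deviation view.
arXiv:2506.19272, 2025.

\end{thebibliography}

\end{document}
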